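\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\def\QQ{\mathbf{Q}}
\def\RR{\mathbb{R}}
\def\mm{\mathbf{m}}

\title{\bf A Law of Small Numbers for High Dimensional Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bar and Pozdnyakov asked how much light from the origin is blocked by equal balls at the vertices of a cube, and pointed to the overlap of the shadows as the main difficulty. We describe this overlap for arbitrary centers on a sphere, when the dimension and the number of balls tend to infinity and the total area of the shadows is fixed. The possible limit laws for the number of balls met by a random ray are exactly the mixtures of compound Poisson laws whose mean is at most that area. Every limit law has the same form for periodic arrangements of equal balls of fixed density in Euclidean space, and for the number of Bonferroni rejections among jointly normal null statistics with arbitrary correlations. No symmetry or mixing is assumed.
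\end{abstract}

\noindent{\it Keywords:} Compound Poisson Distribution, Gaussian Extremes, Partial Covering, Positivity Principle.

\section{Introduction: An Odd Fact About Shadows}

\begin{flushright}
{\it The theory of probabilities is at bottom only common sense reduced to calculus.}\\
Pierre-Simon Laplace
\end{flushright}

Common sense says that a careful designer can do things that chance cannot. Put a lamp at the origin of the plane and four unit discs at the points $(\pm1,\pm1)$. The four shadows fit together perfectly, and almost every ray meets exactly one disc. Randomly placed discs would leave gaps in some directions and pile up in others.

\citet{BP} followed this arrangement into high dimensions. They showed that balls at the vertices of $[-1,1]^n$ block half of the light only when their radius is about $\sqrt{(1-2/\pi)n}$. By then the sum of the areas of the shadows is exponentially larger than the area of the sphere. Is the cube simply a poor design? Can other centers make the shadows fit, at least roughly?

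They cannot. Suppose that the dimension and the number of equal balls tend to infinity, the centers lie on a sphere around the lamp, and the shadows add up to a fixed multiple of that sphere. We will see that, in the limit, at most a fraction $1/e$ of the rays meet exactly one ball. Even more curiously, fewer than half of the rays meet an odd number of balls. Both facts come from one theorem. It says that, as far as these counts are concerned, the designer can achieve nothing beyond scattering clumps of balls at random, with a density that may vary from place to place.

\section{A General Question}\label{sec:question}

Place $N=N_n$ equal balls with centers on the sphere of radius $\sqrt n$ in $\RR^n$. Repeated centers are allowed. Each ball casts a spherical cap as its shadow, and we measure areas as fractions of the sphere. What can we say about the number of shadows that contain a random point? It costs little to ask the question in three settings at once. In each of them $n\to\infty$ and $s>0$ is fixed.

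\begin{enumerate}
\item[(S)] {\it Shadows.} Here $N\to\infty$ at any rate, and each shadow has area $s/N$. Let $K_n(s)$ be the number of balls met by the ray in a uniformly distributed direction $U$.
\item[(E)] {\it Euclidean space.} The centers form a periodic set in $\RR^n$, and the equal balls around them have density $s$. Let $K_n(s)$ be the number of balls that contain a uniform point $U$ of a period cell.
\item[(G)] {\it Gaussian vectors.} The variables $X_1,\dots,X_N$ are jointly normal and standard, with any correlations, and $N\to\infty$. Let $K_n(s)$ be the number of $p$-values $\bar\Phi(X_i)$ that are at most $s/N$. Here $\Phi$ is the standard normal cdf and $\bar\Phi=1-\Phi$.
\end{enumerate}

In all three cases $\EE K_n(s)=s$ for large $n$. Lines instead of rays, and two-sided tests, are included by adding mirror images.

Here is the answer. Every sequence of arrangements has a subsequence along which
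\begin{equation}\label{answer}
\EE\, z^{K_n(s)}\longrightarrow \EE\exp\Big(-s\sum_{k\ge1}\Lambda_k(1-z^k)\Big),\qquad s>0,\quad |z|\le 1,
\end{equation}
for some nonnegative random variables $\Lambda_k$ with $\EE\sum_k k\Lambda_k\le1$. Conversely, every such sequence $(\Lambda_k)$ occurs in setting (S). Given $(\Lambda_k)$, the limit is a compound Poisson law, and $\Lambda_k$ is the rate of clumps that cover a point $k$ times. The formal statements are in Section~\ref{sec:law}.

Earlier geometric work concerns the single number $\PP(K_n(1)>0)$. Random centers give $1-1/e\approx0.63$. \citet{EFR} proved an upper bound of about $0.92$ in high-dimensional Euclidean space. \citet{HK} used the inequality of \citet{Sidak} to obtain the sharp value $1-1/e$ on the sphere, for caps that come in antipodal pairs with $\log N=o(\sqrt n)$. They asked whether these two restrictions can be removed. That they can is the case $z=0$ of (\ref{answer}), combined with Jensen's inequality.

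In setting (G), limits of the form (\ref{answer}) are familiar under assumptions on the correlations. Weak dependence gives the same extremes as independence \citep{Berman}, slowly decaying correlations give a random rate \citep{MY}, and correlations close to one give clumps \citep{HHR}. See \citet{LM} for recent work on strong dependence. The point of (\ref{answer}) is that, at the Bonferroni scale, no correlation matrix produces anything else.

The proof has a simple plan. We move the random point a little and watch how its distances to the nearby centers change. These changes are approximately Gaussian. The main work, in Sections~\ref{sec:obtuse} and~\ref{sec:perp}, is to show that any two of them are asymptotically either equal or independent. The Poisson law then comes from adding independent rare events.

\section{A Small Step}\label{sec:step}

It is convenient to treat all radii together. We give each index $i$ a {\it height} $y_i$, chosen so that
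$$K_n(s)=\#\{i: y_i\ge-\log s\},$$
and a unit vector $u_i$.

In (S), rescale the centers $c_i$ to unit length. Let $\sigma(\theta)$ be the area of a cap of angular radius $\theta$, and let $\theta_i$ be the angle between $U$ and $c_i$. Then $y_i=-\log(N\sigma(\theta_i))$, and $u_i$ is the unit tangent vector at $U$ that points to $c_i$. In (E), let $r$ be the radius that gives density one. Then $y_i=-n\log(\|c_i-U\|/r)$, and $u_i$ is the direction of $c_i-U$. In (G), write $X_i=u_i\cdot U$ with $U$ a standard normal vector, and put $y_i=-\log(N\bar\Phi(X_i))$.

In each case
\begin{equation}\label{mean}
\EE\sum_i f(y_i)\le\int f(y)e^{-y}\,dy\qquad\text{for } f\ge0 .
\end{equation}
We write
$$V_L=\{i:y_i\ge-L\},\qquad q_{ij}=u_i\cdot u_j .$$
By (\ref{mean}), both $|V_L|$ and the positive part of $\max_i y_i$ are tight.

\begin{prop}\label{step}
Fix $T>0$. In each setting there are a standard normal vector $W$, independent of $U$, and a point $U'$ such that the configurations seen from $U$ and $U'$ are exchangeable and, for every $L$,
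$$\max_{i\in V_L}\Big(\big|y_i'-y_i+T-\sqrt{2T}\,u_i\cdot W\big|+\|u_i'-u_i\|\Big)\longrightarrow0$$
in probability. Primes denote the quantities at $U'$.
\end{prop}

\begin{proof}
By tightness we may assume that $|V_L|$ is bounded, and that $y_i$ and $u_i\cdot W$ are bounded for $i\in V_L$.

In (S), define $\theta$ by $\sigma(\theta)=1/N$. Since $\sqrt n\,U_1$ is asymptotically normal and $N\to\infty$, we have $\sqrt n\cos\theta\to\infty$. The function $\sigma'(\vartheta)$ is proportional to $\sin^{n-2}\vartheta$, and
$$\frac{d}{d\vartheta}\,\frac{\sin^{n-1}\vartheta}{(n-1)\cos\vartheta}=\sin^{n-2}\vartheta\,\Big(1+\frac{\tan^2\vartheta}{n-1}\Big).$$
Hence $(\log\sigma)'(\vartheta)\sim n\cot\vartheta$ whenever $\sqrt n\cos\vartheta\to\infty$. Put $\kappa=n\cot\theta$. If $\vartheta=\theta+O(1/\kappa)$, then $\sin\vartheta\sim\sin\theta$ and $\cos\vartheta\sim\cos\theta$. It follows that
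\begin{equation}\label{linear}
y_i=\frac{\kappa}{\sin\theta}\,(c_i\cdot U-\cos\theta)+o(1),
\end{equation}
uniformly as long as either side is bounded.

Let $W^\perp$ be the projection of $W$ onto $U^\perp$, and set
$$U'=U\cos\alpha+\frac{W^\perp}{\|W^\perp\|}\sin\alpha,\qquad \alpha=\frac{\sqrt{2Tn}}{\kappa}.$$
This pair is exchangeable, and $\alpha/\sin\theta\to0$. We have
$$c_i\cdot U'=\cos\alpha\cos\theta_i+\sin\alpha\sin\theta_i\,\frac{u_i\cdot W}{\|W^\perp\|}.$$
Since $\|W^\perp\|/\sqrt n\to1$, substitution in (\ref{linear}) gives the formula for $y_i'$. The vector $c_i-(c_i\cdot U)U=u_i\sin\theta_i$ changes by at most $2\alpha$, so $\|u_i'-u_i\|\to0$.

In (E), take $U'=U+r\sqrt{2T}\,W/n$. The pair is exchangeable modulo the periods, and the claim follows from
$$\frac{\|c_i-U'\|^2}{\|c_i-U\|^2}=1-\frac2n\Big(\sqrt{2T}\,u_i\cdot W-T+o(1)\Big).$$

In (G), let $\bar\Phi(t)=1/N$. Then $y_i=t(X_i-t)+o(1)$ on bounded ranges, and we take $U'=\rho U+\sqrt{1-\rho^2}\,W$ with $\rho=e^{-T/t^2}$.
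\end{proof}

A long step sends the highest indices down to about $-T$. By symmetry, the new highest indices come from there. To be precise, let
$$I_T=\{i:|y_i+T|\le T^{2/3}\}.$$
Exchanging $U$ and $U'$ and applying Proposition~\ref{step}, we get, for every $L$,
\begin{equation}\label{window}
\lim_{T\to\infty}\limsup_{n\to\infty}\PP\big(y_i'\ge-L\text{ for some }i\notin I_T\big)=0 .
\end{equation}
Let $\varphi_T$ be the $N(0,2T)$ density. A variable $Y$ with law $N(T,2T)$ has $\EE e^{-Y}=1$, so (\ref{mean}) gives
\begin{equation}\label{weights}
\EE\sum_i\varphi_T(T-y_i)\le1,\qquad \EE\sum_i\bar\Phi\Big(\frac{T-y_i}{\sqrt{2T}}\Big)\le1 .
\end{equation}

\section{No Obtuse Angles}\label{sec:obtuse}

What are the angles between the vectors $u_i$, $i\in V_L$? We first show that they are not obtuse. In spin glass theory a statement of this kind is called a positivity principle \citep{Talagrand}. It is usually proved after adding a perturbation to the model. We cannot do that, because the perturbation may change the law we want to identify. The following version needs none.

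\begin{prop}\label{positive}
For any $M,\delta>0$ there is a function $\epsilon(t)$, tending to $0$ as $t\to\infty$, with the following property. Let $z$ have law $N(0,t^2I)$ in any dimension, and let $x_j=v_j\cdot z+b_j$ be finitely many affine functions with $\|v_j\|\le1$. Then
$$\PP\Big(\sum_je^{x_j}\le M,\text{ and there are $i,j$ with }x_i,x_j\ge-M,\ v_i\cdot v_j\le-\delta\Big)\le\epsilon(t).$$
\end{prop}

The idea is to push $z$ far in the direction $-v_i$. On the event above, this lifts $x_j$ far up. A time reversal will show that such a push cannot raise $\log\sum_j e^{x_j}$ on average. Time reversal is used here in the spirit of \citet{LZ}. Step~2 is a dual estimate of the kind used by \citet{KV}, and it reflects the link between small fluctuations and chaos found by \citet{Chatterjee}.

\begin{proof}
Suppose that the probability stays above some $c>0$ along a sequence of families with $t\to\infty$. Add an index $0$ with $v_0=0$ and $b_0=0$, and put
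$$\Psi=\log\sum_je^{x_j},\qquad G_j=e^{x_j-\Psi},\qquad m=\nabla\Psi=\sum_jG_jv_j .$$
The function $\Psi$ is nonnegative, convex and $1$-Lipschitz. Passing to a subsequence, we may assume that its law converges to a law $\nu$ on the compact space $[0,\infty]$. Intervals such as $[A,\infty)$ will not include the point $\infty$.

{\it Step 1: a reversible process.} Fix $\ell>0$. Draw $z$ from $N(0,t^2I)$, and then draw a label $i$ with probabilities $G_i(z)$. Call the joint law $\mu$. Starting from $\mu$, let
$$dz_\tau=\big(-t^{-2}z_\tau+v_{i_\tau}-m(z_\tau)\big)d\tau+\sqrt2\,dB_\tau,$$
where $B$ is a Brownian motion. At the times of an independent Poisson process of rate $1/\ell$, redraw the label from $G(z_\tau)$.

Since $\nabla\log G_i=v_i-m$, both the diffusion and the jumps are reversible for $\mu$. Denote the semigroup by $P_\tau$. For a scalar or vector function $F(z,i)$, put $\bar F(z)=\sum_iG_i(z)F(z,i)$. The Dirichlet form is
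$$\mathcal E(F)=\EE\|\nabla F\|^2+\ell^{-1}\EE\|F-\bar F\|^2,$$
with the Hilbert--Schmidt norm for matrices.

Fix $S>0$ and set
$$D=\int_0^Se^{-\tau/t^2}\big(v_{i_\tau}-m(z_\tau)\big)\,d\tau,\qquad \|D\|\le2S .$$
The process run backwards from time $S$ solves the same equation, with a Brownian motion $\hat B$ independent of $z_S$. Solving the linear part gives
$$z_0-D=e^{-S/t^2}z_S+\sqrt2\int_0^Se^{-(S-\tau)/t^2}\,d\hat B_\tau .$$
Therefore
\begin{equation}\label{samelaw}
z_0-D\ \text{ has the same law as }\ z_0 .
\end{equation}
The generator sends the function $v(z,i)=v_i$ to $(m-v)/\ell$. Integrating this identity over time, we obtain
\begin{equation}\label{meanD}
\big\|\EE(D\mid z_0,i_0)-\ell\,\big(v_{i_0}-P_Sv(z_0,i_0)\big)\big\|\le S^2/t^2 .
\end{equation}

{\it Step 2: the process forgets its direction.} Fix $A>0$, and let $g=v\,1\{\Psi<A\}$ and $F=P_{2S}g$. Then $\|F\|\le1$, and $\mathcal E(F)\le1/S$ by the spectral theorem. Since $\bar g=\nabla(\Psi\wedge A)$ almost everywhere,
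\begin{equation}\label{split}
\EE\|P_Sg\|^2=\EE\,g\cdot F=\EE\,g\cdot(F-\bar F)+\EE\,\nabla(\Psi\wedge A)\cdot\bar F .
\end{equation}
The first term is at most $\sqrt{\ell/S}$. Gaussian integration by parts turns the second into $\EE[(\Psi\wedge A)\,\Xi]$, where $\Xi=t^{-2}z\cdot\bar F-\operatorname{div}\bar F$. The standard identity for the Gaussian divergence \citep[Section 1.3]{Nualart} reads
$$\EE\,\Xi^2=t^{-2}\EE\|\bar F\|^2+\EE\operatorname{tr}\big[(\nabla\bar F)^2\big]\le t^{-2}+\EE\|\nabla\bar F\|^2 .$$
Moreover,
$$\nabla\bar F=\sum_iG_i\nabla F(\cdot,i)+\sum_iG_i\,\big(F(\cdot,i)-\bar F\big)\otimes v_i,$$
so the $L^2$ norm of $\nabla\bar F$ is at most $(1+\sqrt\ell)/\sqrt S$. Thus (\ref{split}) gives
$$\EE\|P_Sg\|^2\le\sqrt{\ell/S}+A\big(t^{-1}+(1+\sqrt\ell)/\sqrt S\big).$$

Write $\Psi_\tau=\Psi(z_\tau)$. By reversibility, $\EE(\Psi_S-\Psi_0)^2\le2S\,\mathcal E(\Psi)\le2S$. Hence, for any $H,R>0$,
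$$\PP(\Psi_0\le H,\ \Psi_S\ge A)\le\PP(A\le\Psi_S\le H+R)+2S/R^2 .$$
This probability bounds the contribution of $v-g$ to $\EE[\|P_Sv\|;\Psi\le H]$. Letting $t\to\infty$ and then $R\to\infty$, we find that for every $H$,
\begin{equation}\label{forget}
\limsup_{t\to\infty}\EE\big[\|P_Sv\|;\ \Psi\le H\big]\le C_{A,\ell}\,S^{-1/4}+\nu([A,\infty)).
\end{equation}

{\it Step 3: the push.} Let $\Psi'=\Psi(z_0-D)$. By (\ref{samelaw}), the variable $\Psi'\wedge H-\Psi_0\wedge H$ has mean zero. It equals $(\Psi'-\Psi_0)1\{\Psi_0\le H\}$ unless $|\Psi_0-H|\le2S$, and both variables are bounded by $2S$ in absolute value. So
$$\EE[\Psi'-\Psi_0;\ \Psi_0\le H]\le4S\,\PP(|\Psi_0-H|\le2S).$$
The right side vanishes as $t\to\infty$ and then $H\to\infty$. On the other hand, Jensen's inequality and (\ref{meanD}) give
$$\EE(\Psi'\mid z_0,i_0)\ge\Psi(z_0-\ell v_{i_0})-\ell\|P_Sv\|-S^2/t^2 .$$
We combine these two bounds with (\ref{forget}), and then let $S\to\infty$ followed by $A\to\infty$. The result is that, for every $\ell$,
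\begin{equation}\label{push}
\limsup_{H\to\infty}\ \limsup_{t\to\infty}\ \EE_\mu\big[\Psi(z-\ell v_i)-\Psi(z);\ \Psi(z)\le H\big]\le0 .
\end{equation}

The difference in (\ref{push}) is always at least $-\min(\ell,\Psi)$. On the event of the proposition we have $\Psi\le M$, and the label is the index $i$ of an offending pair with conditional probability at least $e^{-2M}$. In that case $\Psi(z-\ell v_i)\ge x_j+\delta\ell$, so the difference is at least $\delta\ell-2M$. Thus, for large $\ell$,
$$c\,e^{-2M}(\delta\ell-2M)\le\int_{[0,\infty)}\min(\ell,x)\,\nu(dx).$$
The right side is $o(\ell)$ by dominated convergence. This is a contradiction.
\end{proof}

\section{Parallel or Perpendicular}\label{sec:perp}

We now rule out acute angles that are not close to $0$ or $\pi/2$. This is where the bound on the total area is needed. We use the following form of the inequality of \citet{Ehrhard}: {\it if $h$ is convex and $Z$ is a standard normal vector, then $x\mapsto\Phi^{-1}(\PP(h(Z)\le x))$ is concave.} As in \citet{PV}, it will give us a Gaussian lower tail.

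\begin{prop}\label{zeroone}
For each $n$, let $Z$ be a standard normal vector of any dimension, let $u_i$ be finitely many unit vectors, and put $y_i=t(u_i\cdot Z-t_i)$. Assume that
$$t\to\infty,\qquad \max_i|t_i/t-1|\to0,\qquad\sum_i\bar\Phi(t_i)\le\lambda,$$
where $\lambda$ is fixed. Then for every $L,\delta>0$, with probability tending to one,
\begin{equation}\label{dichotomy}
|q_{ij}|<\delta\quad\text{or}\quad q_{ij}>1-\delta\qquad\text{for all }i,j\in V_L .
\end{equation}
\end{prop}

\begin{proof}
Let $p_i=\bar\Phi(t_i)$. The density of $y_i$ is $(1+o(1))\,p_i\exp(-yt_i/t-y^2/2t^2)$, with the $o(1)$ uniform in $i$ and $y$. For large $n$ this density is therefore at most
\begin{equation}\label{density}
2p_ie^{-2y}\quad(y\le0),\qquad 2p_ie^{-y/2}\quad(y\ge0).
\end{equation}
In particular, $\PP(i\in V_L)\le C_Lp_i$, and both $|V_L|$ and $\sum_ie^{3y_i}$ are tight. Proposition~\ref{positive} with $x_i=3y_i$ now excludes pairs in $V_L$ with $q_{ij}\le-\delta$.

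{\it Step 1: correlations multiply along paths.} For each index $k$ define the residuals
$$w^k_j=y_j-q_{jk}y_k .$$
They are independent of $y_k$. Their direction vectors $u_j-q_{jk}u_k$ have norm at most one and inner products $q_{ij}-q_{ik}q_{kj}$.

Let $\mathcal B_k$ be the event of Proposition~\ref{positive} for the family $x_j=3w_j^k$, with parameters $M$ and $\gamma$. By independence,
$$\PP(\mathcal B_k\text{ occurs for some }k\in V_L)\le C_L\lambda\,\epsilon(3t)\longrightarrow0 .$$
Suppose that $\sum_je^{3y_j}\le R$ and $k\in V_L$. Then $|w_j^k-y_j|\le|y_k|$ is bounded in terms of $L$ and $R$. So the bounds involving $M$ in the definition of $\mathcal B_k$ hold for all $i,j\in V_L$, once $M$ is large. By tightness we conclude that for every $L,\gamma>0$, with probability tending to one,
\begin{equation}\label{multiply}
q_{ij}\ge q_{ik}q_{kj}-\gamma\qquad\text{for all }i,j,k\in V_L .
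\end{equation}

{\it Step 2: removing poorly connected indices.} Call $i$ and $j$ {\it neighbors} if $\delta\le q_{ij}\le1-\delta$. For a set $J$ of indices, let $\pi(J)$ be the probability that all heights are at most $L$ and that $V_L\cap J$ contains two neighbors. Suppose that the proposition fails. After enlarging $L$ and passing to a subsequence, the full index set has $\pi\ge c_0>0$.

For $i\in J$ put
$$h_i=\max\Big\{\frac{w_j^i}{1-q_{ij}}:\ j\in J\text{ is a neighbor of }i\Big\},$$
with $\max\emptyset=-\infty$. This is a convex function of $Z$, and it is independent of $y_i$. Let $M=2L/\delta$. If all heights are at most $L$, and $i\in V_L$ has a neighbor in $V_L\cap J$, then $|h_i|\le M$. Removing $i$ from $J$ therefore lowers $\pi(J)$ by at most $C_Lp_i\,\PP(|h_i|\le M)$.

Choose $c\in(0,1)$ with $C_L\lambda c\le c_0/2$. Start from all indices. Remove, one at a time, any index with $\PP(|h_i|\le M)<c$, recomputing the functions $h_i$ after each removal. We end with a nonrandom set $J$ such that
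\begin{equation}\label{core}
\pi(J)\ge c_0/2,\qquad \PP(|h_i|\le M)\ge c\quad\text{for all }i\in J .
\end{equation}

{\it Step 3: there are no deep local maxima.} For $i\in J$, the variable $h_i$ has no atoms. Let $\psi(x)=\Phi^{-1}(\PP(h_i\le x))$. By (\ref{core}), we have $\psi(-M)\le\Phi^{-1}(1-c)$ and $\psi(M)-\psi(-M)\ge c$. Concavity gives
$$\psi(-x)\le\Phi^{-1}(1-c)-\frac{c\,(x-M)}{2M},\qquad x\ge M .$$
Hence $\PP(h_i\le-x)\le C'e^{-c'x^2}$ for $x\ge0$, with positive constants that do not depend on $i$ or $n$.

Call $i\in J$ a {\it local maximum} if none of its neighbors in $J$ is higher. This is the event $h_i\le y_i$. By independence and (\ref{density}), the expected number of local maxima below $-A$ is at most
$$2\lambda C'\int_A^\infty e^{2x-c'x^2}dx .$$
Fix $A>0$ so that this is at most $c_0/8$.

{\it Step 4: climbing back.} Fix a large $T$, and let $Z'=\rho Z+\sqrt{1-\rho^2}\,W$, where $\rho=e^{-T/t^2}$ and $W$ is an independent copy of $Z$. By (\ref{core}), with probability at least $c_0/2$ there is $i\in J$ with $|y_i|\le L$. Take the first such index. Its height at $Z'$ is $y_i'=y_i-T+\sqrt{2T}\,u_i\cdot W+o(1)$. This lies in $[-2T,-T/2]$ with conditional probability at least $3/4$.

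In the configuration at $Z'$, start from $i$ and keep moving to a higher neighbor in $J$ until a local maximum $l$ is reached. By Step~3, $y_l'\ge-A$ outside an event of probability $c_0/8$. The path stays above $-2T$. Outside a further event of probability $c_0/8$, and for large $n$, tightness and Step~1 give three more properties:
\begin{itemize}
\item the path has at most $k_T$ steps;
\item $\sum_je^{3w^i_j(Z')}\le R_T$;
\item inequality (\ref{multiply}) holds for the indices above $-2T$, with $\gamma=\delta^{k_T}/(2k_T)$.
\end{itemize}
Here $k_T$ and $R_T$ do not depend on $n$. Induction along the path gives $q_{il}\ge\eta_T$, where $\eta_T=\delta^{k_T}/2$. Also,
$$w_l^i(Z')=y_l'-q_{il}y_i'\ge-A+q_{il}T/2 .$$

Consider the measure $\QQ=\sum_ip_i\,\delta_i\otimes N(0,I)$ on pairs $(i,Z)$. Its total mass is at most $\lambda$. Write $\Sigma=\sum_je^{3w_j^i}$, and let
$$E_T=\big\{(i,Z):\ q_{il}\ge\eta_T\text{ and }w_l^i\ge-A+q_{il}T/2\text{ for some }l\big\}.$$
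We have shown that, with probability at least $c_0/8$, some $i\in V_L$ has $(i,Z')\in E_T\cap\{\Sigma\le R_T\}$. For each fixed $i$, the residuals $w^i(Z')$ are independent of $y_i(Z)$. A union bound over $i$ therefore yields, for large $n$,
$$\QQ\big(E_T\cap\{\Sigma\le R_T\}\big)\ge c_1,\qquad c_1=\frac{c_0}{8C_L}.$$
The constant $c_1$ does not depend on $T$.

Pass to a subsequence along which the distribution of $\Sigma$ under $\QQ$ converges to a finite measure $\nu$ on $[0,\infty]$. Choose $R>1$ with $\nu([R,\infty))<c_1/2$. Then for every large $T$, and all sufficiently large $n$,
\begin{equation}\label{manyevents}
\QQ\big(E_T\cap\{\Sigma\le R\}\big)\ge c_1/2 .
\end{equation}
On this event $w_l^i\le\frac13\log R$. So the index $l$ satisfies
$$w_l^i\ge-A,\qquad \eta_T\le q_{il}\le C/T,\qquad\text{where } C=2A+\tfrac23\log R .$$

For any $r$ we can choose $T_1<\dots<T_r$ so that the intervals $[\eta_{T_a},C/T_a]$ are disjoint. The corresponding events then need different indices $l$. But when $\Sigma\le R$, at most $Re^{3A}$ indices have $w_l^i\ge-A$. Summing (\ref{manyevents}) gives $rc_1/2\le\lambda Re^{3A}$, which is false for large $r$.
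\end{proof}

\begin{corr}\label{transfer}
In each of the settings (S), (E) and (G), and for every $L,\delta>0$, property (\ref{dichotomy}) holds with probability tending to one.
\end{corr}

\begin{proof}
It suffices to prove this at $U'$. Condition on $U$, and for $i\in I_T$ write
$$y_i-T+\sqrt{2T}\,u_i\cdot W=t\,(u_i\cdot W-t_i),\qquad t=\sqrt{2T},\quad t_i=\frac{T-y_i}{\sqrt{2T}} .$$
Here $|t_i/t-1|\le T^{-1/3}$. By (\ref{weights}), $\sum_i\bar\Phi(t_i)\le\lambda$ with probability at least $1-1/\lambda$.

Proposition~\ref{zeroone} holds for every sequence of families, so it holds uniformly over these conditional families as $T\to\infty$. Apply it with $L+1$ and $\delta/2$. Proposition~\ref{step} and (\ref{window}) transfer the conclusion to the heights $y_i'$ and the vectors $u_i'$. Now let $n\to\infty$, then $T\to\infty$, and then $\lambda\to\infty$.
\end{proof}

\section{The Law of Small Numbers}\label{sec:law}

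After a small step, parallel indices move together and perpendicular ones move independently. Invariance under independent displacements is a known route to mixed Poisson processes; see \citet{Liggett}, \citet{RA} and \citet{BL}. Correlated displacements were studied by \citet{AA}, who assumed finitely many correlation values and a stronger form of invariance. Corollary~\ref{transfer} lets us use the independent argument directly.

A {\it clump shape} is a sequence $d=(d_k)$ with $0=d_1\ge d_2\ge\cdots\ge-\infty$. The shapes form a compact space $\mathcal D$ in the product topology. Entries equal to $-\infty$ are ignored in all sums.

\begin{thm}\label{process}
In each of the settings (S), (E) and (G), every sequence of arrangements has a subsequence along which the heights converge in law to a point process of the following form. There is a random finite measure $\mm$ on $\mathcal D$ with
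$$\EE\int\sum_ke^{d_k}\,\mm(\mathrm d d)\le1 .$$
Given $\mm$, take a Poisson process of pairs $(x,d)$ with intensity $e^{-x}dx\otimes\mm$, and replace each pair by the points $x+d_k$, $k\ge1$.

More precisely, if $f\ge0$ is bounded, has finitely many discontinuities, and vanishes on a half-line $(-\infty,-a)$, then
$$\EE\,e^{-\sum_if(y_i)}\longrightarrow\EE\,e^{-\mm(H_f)},\qquad H_f(d)=\int\Big(1-e^{-\sum_kf(x+d_k)}\Big)e^{-x}dx .$$
\end{thm}

\begin{proof}
We write $\approx$ for equality up to an error that vanishes as $n\to\infty$ and then $T\to\infty$. By exchangeability and (\ref{window}),
$$\EE\,e^{-\sum_if(y_i)}\approx\EE\,e^{-\sum_{i\in I_T}f(y_i')}.$$

Fix $T$. By Corollary~\ref{transfer}, with probability tending to one the relation $q_{ij}>1/2$ splits $I_T$ into equivalence classes. The correlations tend to $1$ within classes and to $0$ between them. On the exceptional event we use no classes. For a class $\mathcal C$, let $y_{\mathcal C}$ be its greatest height, and let $d^{\mathcal C}$ be the shape formed by the differences $y_i-y_{\mathcal C}$, $i\in\mathcal C$.

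The size of $I_T$ is tight. Given $U$, we can therefore couple the variables $u_i\cdot W$, $i\in I_T$, with independent standard normal variables, one for each class, so that all errors tend to zero in probability. These normal variables have bounded densities, so the discontinuities of $f$ do no harm. Proposition~\ref{step} now gives
$$\EE\,e^{-\sum_if(y_i)}\approx\EE\prod_{\mathcal C}(1-\alpha_{\mathcal C}),\qquad
\alpha_{\mathcal C}=\int\Big(1-e^{-\sum_kf(x+d^{\mathcal C}_k)}\Big)\varphi_T(x+T-y_{\mathcal C})\,dx .$$

Put $\omega_{\mathcal C}=\varphi_T(T-y_{\mathcal C})$ and
$$\mm_{n,T}=\sum_{\mathcal C}\omega_{\mathcal C}\,\delta_{d^{\mathcal C}}.$$
Then $\omega_{\mathcal C}\le T^{-1/2}$, and $\EE\sum_{\mathcal C}\omega_{\mathcal C}\le1$ by (\ref{weights}). Since $|y_{\mathcal C}+T|\le T^{2/3}$,
\begin{equation}\label{tilt}
\varphi_T(x+T-y_{\mathcal C})=\omega_{\mathcal C}\exp\Big(-x\big(1+O(T^{-1/3})\big)-\frac{x^2}{4T}\Big).
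\end{equation}
Only $x\ge-a$ contributes to $\alpha_{\mathcal C}$. Thus $\alpha_{\mathcal C}=\omega_{\mathcal C}\,(H_f(d^{\mathcal C})+o(1))$, uniformly as $T\to\infty$. Using $0\le e^{-\sum\alpha_{\mathcal C}}-\prod(1-\alpha_{\mathcal C})\le\sum\alpha_{\mathcal C}^2$, we obtain
\begin{equation}\label{laplace}
\EE\,e^{-\sum_if(y_i)}\approx\EE\,e^{-\mm_{n,T}(H_f)}.
\end{equation}

It remains to take limits. The random measures $\mm_{n,T}$ live on a compact space and have expected mass at most one. We can therefore choose a subsequence of $n$ along which they converge in law for every integer $T$. We then choose a subsequence of $T$ along which these limits converge in law to a random measure $\mm$. Neither choice depends on $f$.

For $b>0$, let $S_b(d)=\sum_ke^{d_k}1\{d_k>-b\}$. Formula (\ref{tilt}) with $x=y_{\mathcal C}-y_i$, together with (\ref{weights}), shows that $\EE\,\mm_{n,T}(S_b)\le1+o(1)$ as $T\to\infty$, uniformly in $n$. Since $S_b$ is lower semicontinuous, $\EE\,\mm(S_b)\le1$. Letting $b\to\infty$ gives the stated bound on $\mm$.

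Finally, let $H_f^k$ be defined like $H_f$, but using only $d_1,\dots,d_k$. It is continuous on $\mathcal D$, and
$$0\le H_f-H_f^k\le e^{a+d_{k+1}}\le e^a\big(e^{-b}+S_b/k\big).$$
We replace $H_f$ by $H_f^k$ in (\ref{laplace}), pass to the limit in $n$ and $T$, and then let $k,b\to\infty$. This completes the proof.
\end{proof}

We can now give the formal answer to the question of Section~\ref{sec:question}.

\begin{thm}\label{main}
\begin{enumerate}
\item In each of the settings (S), (E) and (G), every sequence of arrangements has a subsequence along which (\ref{answer}) holds, for some nonnegative random variables $\Lambda_k$ with $\EE\sum_kk\Lambda_k\le1$. The same variables serve for all fixed $s>0$.
\item For every such random sequence $(\Lambda_k)$, there are arrangements in setting (S), with $N_n$ growing fast enough, for which (\ref{answer}) holds.
\end{enumerate}
\end{thm}

\begin{proof}
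In Theorem~\ref{process}, a pair $(x,d)$ has exactly $k$ points at or above $-\log s$ when
$$-\log s-d_k\le x<-\log s-d_{k+1}.$$
Given $\mm$, the numbers $N_k$ of such pairs are independent Poisson variables with means $s\Lambda_k$, where
$$\Lambda_k=\int\big(e^{d_k}-e^{d_{k+1}}\big)\,\mm(\mathrm dd).$$
Summation by parts gives $\sum_kk\Lambda_k=\int\sum_ke^{d_k}\,\mm(\mathrm dd)$. Hence $K_n(s)$ converges in law to $\sum_kkN_k$. This proves the first statement.

For the second, suppose first that $(\Lambda_k)$ takes finitely many values $(\lambda_{ak})_k$, with probabilities $\pi_a$. Suppose also that finitely many $k$ are involved and that $\EE\sum_kk\Lambda_k=1$. Fix $n$, and divide the sphere into zones of areas $\pi_a$. In zone $a$ choose $\lfloor N\pi_a\lambda_{ak}\rfloor$ independent uniform points of type $k$, and use each of them as a center $k$ times. The number of centers is $N+O(1)$.

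Let $N\to\infty$, so that the caps shrink. At an interior point of zone $a$, the numbers of covering caps of the different types converge to independent Poisson variables with means $s\lambda_{ak}$. The counts at two distinct points become independent. So the area of the set where $K_n(s)=j$ has the desired limiting mean, and its variance tends to zero. Some nonrandom choice of centers therefore approximates any finitely many of the desired probabilities.

A general sequence $(\Lambda_k)$ is approximated by sequences of this special kind. We truncate in $k$, round down to finitely many values, and assign the missing mean $\varepsilon$ to one very large new index $k$, with rate $\varepsilon/k$. A diagonal choice gives (\ref{answer}) for rational $s$. All other $s$ follow, because $K_n(s)$ is monotone in $s$ and the limit law is continuous in $s$.
\end{proof}

Questions about the best design now become exercises about Poisson variables. Let $\Pi_s$ denote a Poisson variable with mean $s$.

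\begin{corr}\label{bounds}
Fix $s>0$. For every sequence of arrangements in (S), (E) or (G), the following hold.
\begin{enumerate}
\item $\liminf\EE\,g(K_n(s))\ge\EE\,g(\Pi_s)$ for every convex function $g$ on the nonnegative integers. In particular, $\limsup\PP(K_n(s)>0)\le1-e^{-s}$.
\item $\limsup\PP(K_n(s)=1)\le s_1e^{-s_1}$, where $s_1=\min(s,1)$.
\item $\limsup\PP(K_n(s)=k)\le1/e$ for every $k\ge1$.
\item $\limsup\PP(K_n(s)\text{ is odd})\le(1-e^{-2s})/2$.
\end{enumerate}
All four bounds are attained in setting (S), the third when $s\ge k$.
\end{corr}

\begin{proof}
By Theorem~\ref{main} we may assume that $K_n(s)$ converges in law to $K=\sum_kkN_k$. Put $\Lambda=\sum_k\Lambda_k$, so that $\EE\Lambda\le1$.

A convex $g$ is an affine function plus a nonnegative combination of the functions $(x-j)_+=x-j+(j-x)_+$. Since $\EE K_n(s)=s$, Fatou's lemma reduces the first claim to the bounded functions $g(x)=(j-x)_+$. Given $(\Lambda_k)$, replace each $kN_k$ by a sum of $k$ independent copies of $N_k$. By Jensen's inequality this does not increase $\EE\,g$. The result is a Poisson variable with mean $s\sum_kk\Lambda_k$. The function $x\mapsto\EE(j-\Pi_x)_+$ is convex and nonincreasing, so a second use of Jensen's inequality proves the claim.

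For the second claim, $\PP(K=1)=\EE[s\Lambda_1e^{-s\Lambda}]\le\EE\,\chi(s\Lambda)$, where $\chi(x)=(x\wedge1)e^{-(x\wedge1)}$. This function is concave and nondecreasing, so the bound is at most $\chi(s)$.

For the third, given $(\Lambda_k)$, write $K$ as a sum of a Poisson number of independent positive terms. Given the terms, at most one value $j\ge1$ of that number makes the sum equal to $k$. Finally, $\PP(\Pi_x=j)\le j^je^{-j}/j!\le1/e$.

For the fourth, $\EE(-1)^K=\EE\exp(-2s\sum_{k\text{ odd}}\Lambda_k)\ge e^{-2s}$.

For sharpness, use the second part of Theorem~\ref{main} with a single nonzero rate. Take $\Lambda_1=1$ for the first and fourth claims, $\Lambda_1=s_1/s$ for the second, and $\Lambda_k=1/s$ for the third.
\end{proof}

\section{Discussion}

\citet{BP} found that the fraction of blocked light follows a normal curve as the radius grows. Theorem~\ref{main} lists the possible curves at bounded total area. They are exactly the functions
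$$s\longmapsto1-\EE\,e^{-s\Lambda},\qquad\Lambda\ge0,\quad\EE\Lambda\le1 .$$
On the scale $-\log s$ these are the tails of randomly shifted Gumbel laws, where the shift may be $-\infty$. The cube is the degenerate case. For $2^n$ balls a fixed total area means a squared radius of $(1/4+o(1))n$. Since $1/4<1-2/\pi$, the cube blocks almost no light at that radius, and $\Lambda=0$. Its normal curve appears only at an exponentially large total area, which our theorems do not cover.

Some restriction on the total area is needed in Proposition~\ref{zeroone}. If $X_{ab}=(\xi_a+\eta_b)/\sqrt2$ with independent standard normal $\xi_a$ and $\eta_b$, then the two largest variables always have correlation $1/2$. Proposition~\ref{positive}, in contrast, has no such restriction, and it may be useful for other Gaussian fields. We also note that our compactness arguments give no rate of convergence. Nor have we determined which mixing laws occur in setting (G), or in setting (S) for a prescribed number of balls such as $N=2^n$.

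For a statistician, setting (G) has a direct reading. Suppose that many true null hypotheses are tested at a fixed Bonferroni level with jointly normal statistics. Dependence can make the rates of false rejections random, and it can make false rejections arrive in groups of almost perfectly correlated tests. In the limit, it has no other effect on their number.

\end{document}
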